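# A short proof of the semidefinite and linear programming integrality gaps for scheduling identical machines

Claude

*Autonomous unpublished manuscript*

**Abstract** Kurpisz, Mastrolilli, Mathieu, Mömke, Verdugo and Wiese (Math Program 172:231–248, 2018) studied the configuration LP for makespan minimization on identical machines, with configurations taken as multisets of job sizes. They proved that on suitable instances with $n$ jobs, an integrality gap of $1024/1023$ survives $\Omega(n)$ rounds of the Sherali–Adams (SA) and Lovász–Schrijver (LS₊) hierarchies. We give a short, self-contained proof with better constants: for every $n\ge 6$ there is an instance with $n$ jobs on which a gap of $19/18$ survives $\lfloor (n-6)/12\rfloor$ rounds. One bit decides the configurations of each pair of machines, so that all job constraints become a single knapsack equation. Positive semidefiniteness then follows from a one-line identity.

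**Keywords** Identical machine scheduling · Configuration LP · Sherali–Adams · Lovász–Schrijver

**Mathematics Subject Classification** 68W25 · 90C05 · 90C22

## 1 Introduction

### Scheduling

An instance of $P||C_{\max}$ consists of $n$ jobs with positive sizes and a set $M$ of identical machines. Each job must be assigned to one machine. The *load* of a machine is the total size of its jobs, and the objective is to minimize the largest load, called the *makespan*. The problem has a polynomial-time approximation scheme [3], which raises the question of whether convex relaxations reach the same accuracy.

**Configuration LP** We use the formulation of Kurpisz et al. [6]. For a target makespan $T$, a *configuration* is a multiset of job sizes with sum at most $T$. Let $\mathcal C$ be the set of configurations, $m(p,C)$ the multiplicity of size $p$ in $C$, and $n_p$ the number of jobs of size $p$. The program $\mathrm{clp}(T)$ has variables indexed by $E=M\times\mathcal C$ and constraints

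$$
\begin{aligned}
\sum_{C\in\mathcal C} y_{iC}&=1 &&\text{for each } i\in M,\\
\sum_{i\in M}\sum_{C\in\mathcal C} m(p,C)\,y_{iC}&=n_p &&\text{for each job size } p,\\
y_e&\ge 0 &&\text{for each } e\in E.
\end{aligned}
$$

**Integrality gap** On a given instance, the gap of a relaxation is the optimal makespan divided by the least $T$ at which the relaxation is feasible.

### Linear and semidefinite programming hierarchies

**Hierarchies** The SA [14], LS₊ [10] and Lasserre [7] hierarchies tighten a relaxation of a 0–1 program in successive rounds. Laurent [8] compares them. We recall the definitions of SA and LS₊ in Sects. 3 and 4.

**Positive results** Verdugo, Verschae and Wiese [15] add symmetry-breaking inequalities to the assignment LP for $P||C_{\max}$. A number of SA rounds depending only on $\varepsilon$ then brings the gap down to $1+\varepsilon$.

**Negative results** Kurpisz et al. [6] showed that the configuration LP retains a gap of $1024/1023$ after about $n/30$ rounds of SA or LS₊. Their instances encode the Petersen graph, which Caprara et al. [1] had also used for bin packing. Their LS₊ analysis passes through a Schur complement, Kronecker products and a criterion for block-symmetric matrices. The only other proof we know is the extension to the Lasserre hierarchy in [15], which uses the same instances and the representation theory of the symmetric group.

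Earlier, Grigoriev [2] proved that sum-of-squares refutations of the Boolean knapsack equation $x_1+\dots+x_k=k/2$, with $k$ odd, need degree $\Omega(k)$. See [5, 9, 13] for other treatments.

### Our results

We prove the main theorem of [6] in the following stronger form.

**Theorem 1** *Let $n\ge 6$ and $r=\lfloor (n-6)/12\rfloor$. There is an instance of $P||C_{\max}$ with $n$ jobs on which each of the following has integrality gap at least $19/18$:*

*(i) the configuration LP;*

*(ii) the relaxation given by $r$ rounds of SA on the configuration LP;*

*(iii) the relaxation given by $r$ rounds of LS₊ on the configuration LP.*

Some lower bound on $n$ is necessary, since a single job gives no gap. The construction in [6] starts at $n=15$.

The main step is to replace every LP variable by one of $0$, $1$, $x_j$, $1-x_j$, in such a way that the equations of the LP reduce to Grigoriev's equation. What remains is a formula for two-colour sampling without replacement. It gives the linear constraints of both hierarchies at once, and it reduces semidefiniteness to the nonnegativity of $\alpha(\sum_j c_j)^2+\beta\sum_j c_j^2$ for $\alpha,\beta\ge0$. The proof needs no graph theory or matrix lemmas, and it invokes neither Grigoriev's theorem nor any other cited result.

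Several ingredients are borrowed. The functional in Sect. 3 is Grigoriev's [2], described through Minsky–Papert symmetrization [12] as in [9]. It is a two-colour version of the hypergeometric solution in [6]. The induction in Sect. 4 is the usual conditioning argument, which [6] also uses. The job sizes come from work on the integer round-up property in cutting stock. We recall the items $9,7,6,6,4,4$ with capacity $18$ as a known example there, although we have not traced its first appearance. They form part of a capacity-18 example of Kartak et al. [4, Table 1]. Our contribution is the substitution, applied to an odd number of copies of this example, and the short proof that it yields.

### The hard instances

Fix $n$ and $r$ as in Theorem 1, and put $k=2r+1$ and $q=n-6k\ge0$. The instance has $2k+q$ machines and the following $n$ jobs.

| size $p$ | 9 | 7 | 6 | 4 | 18 |
|---|---|---|---|---|---|
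| number $n_p$ | $k$ | $k$ | $2k$ | $2k$ | $q$ |

The total size is $18(2k+q)$. The jobs of size 18 serve only to make the number of jobs exactly $n$. From now on $T=18$.

## 2 Integrality gap of the configuration LP (Theorem 1(i))

Give the configuration $\{18\}$ to $q$ machines, and group the others into $k$ pairs. For $x\in\{0,1\}^k$, give the $j$th pair the configurations

$$
\{9,9\},\ \{7,7,4\}\quad\text{if } x_j=1,
\qquad\qquad
\{6,6,6\},\ \{6,4,4,4\}\quad\text{if } x_j=0 .
$$

Each of these has sum 18. Let $z_{iC}(x)$ be 1 if machine $i$ receives $C$, and 0 otherwise. Then $z_{iC}$ is one of the functions $0$, $1$, $x_j$, $1-x_j$, all of which we call *literals*.

Write $|x|=\sum_j x_j$ and $g(x)=|x|-k/2$. The chosen configurations contain the sizes $9,7,6,4$ with total multiplicities $2|x|$, $2|x|$, $4k-4|x|$ and $3k-2|x|$, respectively. Hence, for each machine $i$ and each size $p$, we have the identities of affine functions

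$$
\sum_{C} z_{iC}=1,
\qquad
\sum_{i,C} m(p,C)\,z_{iC}=n_p+\lambda_p\, g, \tag{1}
$$

where $(\lambda_9,\lambda_7,\lambda_6,\lambda_4,\lambda_{18})=(2,2,-4,-2,0)$.

**Lemma 1** *The program $\mathrm{clp}(18)$ is feasible.*

*Proof* Evaluate (1) at $x=(\frac12,\dots,\frac12)$, where $g=0$ and all literals are nonnegative. □

**Lemma 2** *Every schedule has makespan at least 19.*

*Proof* Otherwise all loads are at most 18, and the total size forces all of them to equal 18. The number 9 is not a sum of 4s, 6s and 7s: being odd it would need a 7, which leaves 2. So every machine holds either zero or two jobs of size 9. This is impossible, because $k$ is odd. □

The two lemmas prove Theorem 1(i). For (ii) and (iii), it remains to show that the lifted relaxations are feasible at $T=18$.

## 3 Integrality gap for SA (Theorem 1(ii))

**Definition 1** For all disjoint $H,K\subseteq E$ with $|H|+|K|\le r$, multiply each constraint of $\mathrm{clp}(T)$ by $\prod_{e\in H}y_e\prod_{e\in K}(1-y_e)$. *Linearize* the result: expand it, reduce it using $y_e^2=y_e$, and replace each monomial $\prod_{e\in A}y_e$ by a variable $y_A$. These constraints and $y_\emptyset=1$ define $\mathrm{SA}^r(\mathrm{clp}(T))$.

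The constraints listed in [6] are those with $K=\emptyset$, so they are all included.

We build a solution by averaging over the points with $|x|=s$ and interpolating to $s=k/2$.

**Definition 2** For $f:\{0,1\}^k\to\mathbb R$, let $P_f$ be the unique polynomial of degree at most $k$ such that, for $s=0,\dots,k$, the value $P_f(s)$ is the average of $f$ over $\{x:|x|=s\}$. Set $L(f)=P_f(k/2)$.

The map $L$ is linear, and $L(1)=1$. Call a product of at most $d$ literals a *$d$-term*, and regard it as a function on $\{0,1\}^k$. A nonzero $d$-term $w$ is the indicator of a subcube that fixes $a$ coordinates to 1 and $b$ others to 0, where $a+b\le\min\{d,k\}$. Sampling without replacement from $s$ ones and $k-s$ zeros gives

$$
P_w(s)=\frac{(s)_a\,(k-s)_b}{(k)_{a+b}},
\qquad\text{so}\qquad
L(w)=\frac{(k/2)_a\,(k/2)_b}{(k)_{a+b}}. \tag{2}
$$

Here $(s)_a=s(s-1)\cdots(s-a+1)$ and $(s)_0=1$.

**Lemma 3** *(a) If $w$ is an $(r+1)$-term, then $L(w)\ge0$. (b) If $w$ is an $r$-term, then $L(wg)=0$.*

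*Proof* We may assume $w\ne0$. In (a), each factor in the numerator of $L(w)$ is at least $k/2-r=1/2$. In (b), the polynomial $(s-k/2)P_w(s)$ has degree at most $r+1\le k$ and interpolates the averages of $wg$. It is therefore $P_{wg}$, and it vanishes at $k/2$. □

**The feasible solution** The cone over $\mathrm{clp}(18)$ is

$$
Q=\Big\{v\in\mathbb R_{\ge0}^{\{\emptyset\}\cup E}\ :\ \sum_C v_{iC}=v_\emptyset\ \text{ for all } i,\quad \sum_{i,C}m(p,C)\,v_{iC}=n_pv_\emptyset\ \text{ for all } p\Big\}.
$$

Put $z_\emptyset=1$. For a term $w$, define the vector $v(w)$ by

$$
v(w)_e=L(wz_e),\qquad e\in\{\emptyset\}\cup E .
$$

**Lemma 4** *If $w$ is an $r$-term, then $v(w)\in Q$.*

*Proof* The entries are nonnegative by Lemma 3(a). To obtain the equations, multiply (1) by $w$, apply $L$, and use Lemma 3(b). □

*Proof of Theorem 1(ii)* Set $y_A=L(\prod_{e\in A}z_e)$ for $|A|\le r+1$. Then $y_\emptyset=1$. Since $z_e^2=z_e$, the linearization of a polynomial is evaluated at this point by substituting $z_e$ for $y_e$ in the polynomial and applying $L$. The substitution turns each multiplier in Definition 1 into an $r$-term $w$. The constraints for that multiplier say exactly that $v(w)\in Q$, which holds by Lemma 4. □

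## 4 Integrality gap for LS₊ (Theorem 1(iii))

**Definition 3** Let $R\subseteq\mathbb R^{\{\emptyset\}\cup E}$ be a convex cone. A vector $v$ belongs to $N_+(R)$ if there is a symmetric matrix $Y$, with columns $Y_e$ for $e\in\{\emptyset\}\cup E$, such that

1. $Y_\emptyset=\operatorname{diag}(Y)=v$;
2. $Y_e\in R$ and $Y_\emptyset-Y_e\in R$ for each $e\in E$;
3. $Y$ is positive semidefinite.

Put $N_+^0(Q)=Q$ and $N_+^t(Q)=N_+(N_+^{t-1}(Q))$. The relaxation after $r$ rounds of LS₊ consists of the vectors $v\in N_+^r(Q)$ with $v_\emptyset=1$.

**Lemma 5** *If $0\le t\le r$ and $w$ is an $(r-t)$-term, then $v(w)\in N_+^t(Q)$.*

*Proof of Theorem 1(iii)* Take $t=r$ and $w=1$ in Lemma 5, and note that $v(1)_\emptyset=1$. □

Lemma 5 rests on one inequality, which is proved in Sect. 4.1.

**Lemma 6** *Let $r\ge1$. If $w$ is an $(r-1)$-term and $f$ is an affine function of $x$, then $L(wf^2)\ge0$.*

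*Proof of Lemma 5* We use induction on $t$. The case $t=0$ is Lemma 4. For $t\ge1$, consider the symmetric matrix with entries

$$
Y_{e,e'}=L(wz_ez_{e'}).
$$

Condition 1 holds for $v(w)$ because $z_\emptyset=1$ and $z_e^2=z_e$. For condition 2, we have $Y_e=v(wz_e)$ and $Y_\emptyset-Y_e=v(w(1-z_e))$. Both $wz_e$ and $w(1-z_e)$ are $(r-t+1)$-terms, so these vectors lie in $N_+^{t-1}(Q)$ by induction. Condition 3 holds because, for every real vector $u$, Lemma 6 gives

$$
u^\top Yu=L\Big(w\big(\textstyle\sum_e u_ez_e\big)^2\Big)\ge0. \qquad\square
$$

### 4.1 The matrix $Y$ is positive semidefinite

*Proof of Lemma 6* We may assume $w\neq0$. Let its subcube have $a$ coordinates fixed to 1, and let $F$ be its set of free coordinates. Note that $|F|\ge k-(r-1)\ge2$.

On this subcube, $g=\sum_{j\in F}x_j+(a-k/2)$. The constant term is nonzero because $k$ is odd, so a multiple of $g$ can absorb the constant term of $f$. That is, on the subcube,

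$$
f=h+\mu g\qquad\text{for some } \mu\in\mathbb R \text{ and } h=\sum_{j\in F}c_jx_j .
$$

Consequently $wf^2-wh^2=\mu\,w(f+h)\,g$ on the whole cube. Since $w(f+h)$ is a linear combination of $r$-terms, Lemma 3(b) gives $L(wf^2)=L(wh^2)$.

For distinct $j,l\in F$, put $\alpha=L(wx_jx_l)$ and $\beta=L(wx_j(1-x_l))$. By (2) these numbers do not depend on $j$ and $l$, and by Lemma 3(a) they are nonnegative. Moreover $L(wx_j^2)=L(wx_j)=\alpha+\beta$. Therefore

$$
L(wh^2)=\alpha\Big(\sum_{j\in F}c_j\Big)^2+\beta\sum_{j\in F}c_j^2\ \ge\ 0. \qquad\square
$$

This completes the proof of Theorem 1.

## 5 Discussion

**Other hierarchies** The argument of Sect. 4.1 extends to higher degree. It recovers the linear Lasserre lower bound of [15], now with gap $19/18$. The expansion into rank-one forms below is a standard Johnson-scheme device, used for moment matrices of this kind by Meka and Wigderson [11].

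**Theorem 2** *Consider the instance above, and let $d\ge1$ be an integer with $2d\le r+1$. For a polynomial $\pi$ in the variables $y_e$, put $\widetilde{\mathbb E}(\pi)=L(\pi(z))$. Then $\widetilde{\mathbb E}$ is a degree-$2d$ pseudoexpectation for $\mathrm{clp}(18)$. That is:*

- *$\widetilde{\mathbb E}(1)=1$;*
- *$\widetilde{\mathbb E}$ vanishes on every multiple, of degree at most $2d$, of an equation of $\mathrm{clp}(18)$ or of some $y_e^2-y_e$;*
- *$\widetilde{\mathbb E}$ is nonnegative on all polynomials $\pi^2$ and $y_e\pi^2$ of degree at most $2d$.*

*Proof* The first two properties follow from $L(1)=1$, $z_e^2=z_e$, (1) and Lemma 3(b). Since $z_e\pi(z)^2=(z_e\pi(z))^2$, it remains to show that $L(f^2)\ge0$ for every polynomial $f(x)$ of degree at most $d$.

Write $x_S=\prod_{j\in S}x_j$. On the cube,

$$
(k/2-|S|)\,x_S=\sum_{j\notin S}x_{S\cup\{j\}}-x_S\,g,
$$

and $k/2-|S|\neq0$. Applying this repeatedly to monomials of degree below $d$ gives $f=h+\mu g$, where $h=\sum_{|S|=d}c_Sx_S$ and $\mu$ is a polynomial of degree less than $d$. As $\mu(f+h)$ has degree at most $2d-1\le r$, Lemma 3(b) gives $L(f^2)=L(h^2)$.

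Let $\gamma_b$ be the value of $L$ on a subcube with $b$ coordinates fixed to 0 and $2d-b$ fixed to 1. By Lemma 3(a), $\gamma_b\ge0$. Given sets $S,S'$ of size $d$, choose $|S\cap S'|$ coordinates outside $S\cup S'$, which is possible because $2d\le k$. Splitting the subcube of $x_Sx_{S'}$ according to which of the chosen coordinates are zero yields

$$
L(x_Sx_{S'})=\sum_b\binom{|S\cap S'|}{b}\gamma_b=\sum_{U\subseteq S\cap S'}\gamma_{|U|}.
$$

Hence $L(h^2)=\sum_{|U|\le d}\gamma_{|U|}\big(\sum_{S\supseteq U}c_S\big)^2\ge0$. □

**Other instances** The feasibility proofs use only that the $z_e$ are literals satisfying identities of the form (1). They therefore also apply to the Petersen instances of [6], which have $3k$ machines and $k$ jobs for each edge of the graph. Group the machines into $k$ triples. Give triple $j$ the first three of the six perfect matchings if $x_j=1$, and the other three if $x_j=0$. Every edge lies in exactly two of the matchings. If $a$ of these are among the first three, the edge is used $a|x|+(2-a)(k-|x|)=k+(2a-2)g$ times, as (1) requires.

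**Other basic relaxations** For $n\ge18$ we have $k\ge3$, and none of the configurations we use contains more copies of a size than the instance does. In that range the results also hold if configurations must satisfy $m(p,C)\le n_p$. Kurpisz et al. [6] ask about the variant in which a configuration is a set of individual jobs. Our substitution does not distinguish jobs of equal size, and we make no claim about that variant.

## References

1. Caprara, A., Dell'Amico, M., Díaz-Díaz, J.C., Iori, M., Rizzi, R.: Friendly bin packing instances without integer round-up property. Math. Program. **150**, 5–17 (2015)
2. Grigoriev, D.: Complexity of Positivstellensatz proofs for the knapsack. Comput. Complex. **10**, 139–154 (2001)
3. Hochbaum, D., Shmoys, D.: Using dual approximation algorithms for scheduling problems: theoretical and practical results. J. ACM **34**, 144–162 (1987)
4. Kartak, V.M., Ripatti, A.V., Scheithauer, G., Kurz, S.: Minimal proper non-IRUP instances of the one-dimensional cutting stock problem. Discrete Appl. Math. **187**, 120–129 (2015). arXiv:1405.5988
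5. Kurpisz, A., Leppänen, S., Mastrolilli, M.: Sum-of-squares hierarchy lower bounds for symmetric formulations. arXiv:1407.1746 (2014)
6. Kurpisz, A., Mastrolilli, M., Mathieu, C., Mömke, T., Verdugo, V., Wiese, A.: Semidefinite and linear programming integrality gaps for scheduling identical machines. Math. Program. **172**, 231–248 (2018)
7. Lasserre, J.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. **11**, 796–817 (2001)
8. Laurent, M.: A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0–1 programming. Math. Oper. Res. **28**, 470–496 (2003)
9. Lee, T., Prakash, A., de Wolf, R., Yuen, H.: On the sum-of-squares degree of symmetric quadratic functions. arXiv:1601.02311 (2016)
10. Lovász, L., Schrijver, A.: Cones of matrices and set-functions and 0–1 optimization. SIAM J. Optim. **1**, 166–190 (1991)
11. Meka, R., Wigderson, A.: Association schemes, non-commutative polynomial concentration, and sum-of-squares lower bounds for planted clique. arXiv:1307.7615 (2013)
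12. Minsky, M., Papert, S.: Perceptrons. MIT Press, Cambridge (1969)
13. Potechin, A.: Sum of squares lower bounds from symmetry and a good story. arXiv:1711.11469 (2017)
14. Sherali, H., Adams, W.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3**, 411–430 (1990)
15. Verdugo, V., Verschae, J., Wiese, A.: Breaking symmetries to rescue Sum of Squares in the case of makespan scheduling. Math. Program. **183**, 583–618 (2020). arXiv:1811.08539
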